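\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\W}{\bs{W}}
\newcommand{\U}{\bs{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\nm}[1]{\lVert #1\rVert_2}

\title{A short proof of the generalization bound for hard thresholded DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pitas, Davies and Vandergheynst bound the generalization error of a deep neural network after one of its layers has been hard thresholded. Their proof passes through algorithmic robustness and rests on a concentration inequality for multinomial vectors. We give a direct proof consisting of a triangle inequality and one union bound. The printed statement needs a correction, since its pruning error is defined on the training set but is used away from it. We show that without a correction the statement is false for networks that depend on the sample. For softmax networks we prove it, with the printed constants, whenever thresholding does not increase the spectral norm of the layer. For arbitrary thresholding we prove it after either measuring the error near the training set or rescaling the margin by the ratio of spectral norms. The resulting bound has half the original confidence term and holds for all networks and margins at once. The same argument covers the pruning of all layers.
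\end{abstract}

\section{Introduction}
Hard thresholding compresses a deep neural network (DNN) by setting its small weights to zero. This perturbs a hidden representation, and later layers can amplify the perturbation. It is therefore natural to ask how much of the generalization guarantee of the original classifier $g_1$ survives in the pruned classifier $g_2$.

In \cite[Theorem 5.1]{pdv19} the authors give an answer for data on a $k$-dimensional manifold. Suppose that $g_1$ has margin $\gamma$, and that thresholding layer $i_\star$ changes the output of that layer by at most $C_1$ on the $m$ training samples. They state that, with probability at least $1-\delta$, the generalization error (GE) satisfies
\begin{equation}\label{eq:source}
\GE(g_2)\le A\left(\gamma-C_1\frac{\prod_{i>i_\star}\nm{\W_i}}{\prod_i\nm{\W_i}}\right)^{-k/2}+B
\end{equation}
if the bracket is positive. Here $\W_i$ are the weights, and for $N_y$ classes and manifold constant $C_M$,
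\[
A=\sqrt{\frac{\log(2)\,N_y\,2^{k+1}C_M^k}{m}},\qquad B=\sqrt{\frac{2\log(1/\delta)}{m}}.
\]
An earlier version \cite{pdv18} has the same inequality, with $C_1$ replaced by a bound on the layer error at every test point.

The existing argument has several stages. The margin of $g_2$ is first estimated through a point on its decision boundary, following \cite{sokolic}. The margin then yields a partition of the sample space on which the classifier is robust in the sense of \cite{xu}. The robustness theorem of \cite{xu} expands the risk into conditional expectations over this partition and bounds the GE by the $l_1$ deviation of a multinomial vector. Finally, the Bretagnolle--Huber--Carol inequality controls that deviation. In \cite{kawaguchi} and \cite{than} the authors sharpen the robustness theorem through a finer analysis of the partition, while \cite{anthony} gives related margin bounds on metric spaces. We know of no shorter derivation of \eqref{eq:source} in the literature.

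Our proof uses the fact that the $0$--$1$ loss is the indicator of a set. Both this set and its complement can be shrunk to a union of fixed balls without losing a training sample, and shrinking a set can only lower its true probability. The ingredients are classical. Approximation from inside is one half of bracketing \cite{vdvw}. A union bound over unions of cells underlies the Bretagnolle--Huber--Carol inequality \cite{vdvw}, and it appears in \cite{xu}, as does a weighted union bound over the number of cells. Certifying a ball from a score and a Lipschitz constant is standard \cite{sokolic,tsuzuku}, and the Lipschitz constant $1/2$ of the softmax is known \cite{nair}. In \cite{cheairi} the authors point out that keeping only the positive entries of a matrix can change its spectral norm substantially, and our first counterexample uses this effect.

\subsection{Contributions}
\begin{itemize}
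\item We give a short, self-contained proof of the pruning bound. It needs no boundary point, partition, conditional expectation or multinomial inequality. Its only probabilistic tool is the binomial tail bound, whose proof we include.
\item We obtain the constant $A$ unchanged and $B/2$ in place of $B$. The margin may depend on the sample, a case not covered by the fixed-partition theorem invoked in \cite{pdv19}.
\item We show that \eqref{eq:source}, read with no further hypothesis, is false. Our theorem therefore differs from the printed one in two respects. It controls the pruned layer away from the training set, and it ties the factor $\sqrt2$ in the score to a softmax output, which the architectures in \cite{pdv19} have. Counterexamples show that neither qualification can be dropped.
\end{itemize}

\subsection{Notation and Definitions}
Inputs lie in $\X\subseteq\mathbb{R}^N$ and labels in $\mathcal{Y}=\{1,\dots,N_y\}$, with $N_y\ge2$. The training samples $s_j=(\x_j,y_j)$, $j=1,\dots,m$, are drawn independently from $P$, and $P_m$ is their empirical distribution. A classifier $g$ with error set $\mathcal{E}=\{(\x,y):g(\x)\ne y\}$ has $\GE(g)=|P(\mathcal{E})-P_m(\mathcal{E})|$. We write $\bs{\delta}_a$ for the $a$-th standard basis vector and $(\cdot)_+$ for the ReLU. Hard thresholding at level $\theta$ keeps the entries of magnitude greater than $\theta$ and sets the others to zero.

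We call $\X$ \emph{$C_M$-regular of dimension $k$} if, for $0<\rho\le C_M$, it can be covered by at most $(C_M/\rho)^k$ Euclidean balls of radius $\rho$. No nonempty set has such a cover for $\rho>C_M$. Since \cite{pdv19} takes $\rho$ to be half the margin, the restriction to margins $r\le2C_M$ below is already implicit there.

\section{Generalization Error}
Let $F_1$ be the composition of the layers $f_1(\cdot,\W_1),\dots,f_L(\cdot,\W_L)$, where all $\W_i\neq0$. We assume that $f_i(\cdot,\W)$ is $\nm{\W}$-Lipschitz for each weight matrix $\W$. This holds for linear and ReLU layers, also with biases and non-overlapping pooling. The network outputs $\sigma(F_1(\x))$, where $\sigma$ is the softmax. The prediction $g_1(\x)$ is the first index of a largest output.

Replacing $\W_{i_\star}$ by a thresholded matrix $\U$ gives logits $F_2$ and a classifier $g_2$. We put
\[
\Lambda=\prod_i\nm{\W_i},\qquad \Lambda_\star=\prod_{i>i_\star}\nm{\W_i},\qquad \kappa=\frac{\nm{\U}}{\nm{\W_{i_\star}}}.
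\]

\begin{definition}[Score \cite{sokolic,pdv19}]
Let $\psi_{ab}(\z)=\sqrt2(\bs{\delta}_a-\bs{\delta}_b)^T\sigma(\z)$. The score of $s_j$ is $o(s_j)=\min_{b\ne a}\psi_{ab}(F_1(\x_j))$, where $a=g_1(\x_j)$ need not equal $y_j$.
\end{definition}

\begin{definition}[Layer Error]
Given $o>0$ with $o<o(s_j)$ for all $j$, put $\gamma=o/\Lambda$. The layer error at $\x$ is the $l_2$ distance between the outputs of layer $i_\star$ in the two networks on input $\x$. Its maximum over the training inputs is $C_1$. Its supremum over the points of $\X$ within distance $\gamma$ of a training input is $\bar C$.
\end{definition}

Write $\Gamma(C)=\gamma-C\Lambda_\star/\Lambda$, so that the bracket in \eqref{eq:source} is $\Gamma(C_1)$.

\begin{theorem}\label{thm:main}
Let $\X$ be $C_M$-regular of dimension $k$ and let $0<\delta<1$. With probability at least $1-\delta$ the following holds simultaneously for all networks, all $i_\star$, $\U$ and $o$ as above, and all $0<r\le2C_M$. If
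\[
\text{\upshape(i)}\quad \kappa r\le\Gamma(C_1)\qquad\text{or}\qquad\text{\upshape(ii)}\quad r\le\Gamma(\bar C),
\]
then
\begin{equation}\label{eq:main}
\GE(g_2)\le A\,r^{-k/2}+B/2 .
\end{equation}
\end{theorem}

Appendix A contains the proof. When $\kappa\le1$, case (i) with $r=\Gamma(C_1)$ gives \eqref{eq:source} as printed. When $\kappa>1$, it gives \eqref{eq:source} with the bracket divided by $\kappa$. Case (ii) places no condition on $\U$. It gives \eqref{eq:source} whenever $C_1$ bounds the layer error near the training set as well as on it, and so it includes the form of the bound in \cite{pdv18}. The proof in \cite{pdv19} makes an assumption of this kind tacitly, when it bounds the layer error at a boundary point by $C_1$.

One could also read \eqref{eq:source} as a claim about a classifier $g_2$ fixed before the sample is drawn. It then needs no correction. The binomial tail bound gives $\GE(g_2)\le\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta$, and this is at most the right side of \eqref{eq:main} for every $r\le2C_M$.

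The same method applies when every layer is pruned.

\begin{theorem}\label{thm:multi}
Suppose in addition that $\nm{\x}\le D$ on $\X$, that the hidden layers are ReLU layers, that the last layer is linear, and that there are no biases. Let $g_2$ have weights $\W_i+\bs{H}_i$. On the event constructed for Theorem~\ref{thm:main}, inequality \eqref{eq:main} holds for all $0<r\le2C_M$ with
\[
r\le\gamma-eD\sum_i\frac{\nm{\bs{H}_i}}{\nm{\W_i}} .
\]
\end{theorem}

We prove this in Appendix B. Theorem 5.2 of \cite{pdv19} has $D^2$ in place of $D$, so it follows when $D\ge1$. For $D<1$ we claim only the form above.

We finally show that the two qualifications in Theorem~\ref{thm:main} are needed.

\begin{theorem}\label{thm:counter}
There is a distribution on a line segment, with $k=C_M=1$ and $N_y=2$, that has the following property. For every $m$ and every training set there are four-layer ReLU networks such that hard thresholding the third layer gives $\Gamma(C_1)\in[1/13,1/2]$ and $\GE(g_2)\ge1/2$. This can be arranged in each of two settings:
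\begin{itemize}
\item[\upshape(a)] the output is a softmax and $C_1=0$;
\item[\upshape(b)] $\kappa=1$ and $\bar C=C_1$, but $\sigma$ is omitted from the score.
\end{itemize}
\end{theorem}

The constructions are in Appendix C. In both, the right side of \eqref{eq:source} is at most $\sqrt{104\log(2)/m}+B$, so \eqref{eq:source} fails with probability one for large $m$. The cause in (b) is that $\sqrt2(\bs{\delta}_a-\bs{\delta}_b)$ has norm $2$, while the proof in \cite{pdv19} treats it as a unit vector. A softmax makes up exactly this factor. For a linear output, Theorems~\ref{thm:main} and~\ref{thm:multi} hold with the same proofs once the score is defined by $\psi_{ab}(\z)=(z_a-z_b)/\sqrt2$.

\section{Conclusion}
The pruning bound follows from two observations. The pruned classifier is constant near each training input, and unions of fixed balls are few enough for a union bound. The layer error on the training set alone does not guarantee the first of these, because hard thresholding can greatly increase a spectral norm. Once this is accounted for, the bound of \cite{pdv19} holds with its original constants and its original dependence on depth and dimension.

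\section*{Appendix}

\subsection*{A. Proof of theorem \ref{thm:main}.}
We first show that $g_2$ is constant near each training input. We then fix one event, which does not involve the network, and read the bound off from it.

\paragraph{The pruned classifier near the sample.}
Let $\x\in\X$ and $\nm{\x-\x_j}\le r$. The triangle inequality, through $F_2(\x_j)$ in case (i) and through $F_1(\x)$ in case (ii), gives
\begin{equation}\label{eq:close}
\nm{F_2(\x)-F_1(\x_j)}\le
\left\{\begin{array}{ll}\kappa\Lambda r+\Lambda_\star C_1&\text{in case (i)}\\ \Lambda_\star\bar C+\Lambda r&\text{in case (ii)}\end{array}\right\}\le o .
\end{equation}
The softmax Jacobian $\operatorname{diag}(\bs{p})-\bs{p}\bs{p}^T$, where $\bs{p}=\sigma(\z)$, is symmetric with absolute row sums $2p_a(1-p_a)\le1/2$. Hence $\sigma$ is $1/2$-Lipschitz and $\psi_{ab}$ is $1$-Lipschitz. For $a=g_1(\x_j)$ and all $b\ne a$ we get $\psi_{ab}(F_2(\x))\ge o(s_j)-o>0$, so $g_2(\x)=a$.

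\paragraph{One union bound.}
For each $n\ge1$ fix a cover of $\X$ by at most $n$ balls of radius $C_Mn^{-1/k}$. An \emph{$n$-cell} is a set $(\mathcal{B}\cap\X)\times\{y\}$, where $\mathcal{B}$ is one of these balls and $y\in\mathcal{Y}$. Cells may overlap. Put
\[
\epsilon_n=\sqrt{\frac{(N_y+1)\,n\log2+\log(1/\delta)}{2m}} .
\]
By the binomial tail bound \cite{hoeffding}, a fixed set $\mathcal{V}$ has $P_m(\mathcal{V})>P(\mathcal{V})+\epsilon$ with probability at most $e^{-2m\epsilon^2}$.\footnote{For a Bernoulli variable $\xi$ with mean $p$, let $\varphi(\lambda)=\log\mathbb{E}e^{\lambda(\xi-p)}$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi''\le1/4$ because it is a Bernoulli variance. So $\varphi(\lambda)\le\lambda^2/8$, and Markov's inequality bounds the probability by $e^{m(\lambda^2/8-\lambda\epsilon)}$. Take $\lambda=4\epsilon$.} There are at most $2^{nN_y}$ unions of $n$-cells, and $\sum_n2^{nN_y}e^{-2m\epsilon_n^2}=\sum_n2^{-n}\delta=\delta$. Thus, with probability at least $1-\delta$,
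\begin{equation}\label{eq:event}
P_m(\mathcal{V})\le P(\mathcal{V})+\epsilon_n\quad\text{for every $n$ and every union $\mathcal{V}$ of $n$-cells.}
\end{equation}

\paragraph{The bound.}
Take $n=\lceil(2C_M/r)^k\rceil$, so that the balls have diameter at most $r$. By the first step, the loss of $g_2$ is constant on every $n$-cell that contains a training sample. Let $\mathcal{E}$ be the error set of $g_2$ or its complement, and let $\mathcal{V}$ be the union of the $n$-cells contained in $\mathcal{E}$. Every training sample in $\mathcal{E}$ then lies in $\mathcal{V}$, so
\[
P_m(\mathcal{E})=P_m(\mathcal{V})\le P(\mathcal{V})+\epsilon_n\le P(\mathcal{E})+\epsilon_n .
\]
The two choices of $\mathcal{E}$ together give $\GE(g_2)\le\epsilon_n$. Since $n\le2(2C_M/r)^k$ and $N_y+1\le2N_y$,
\[
\epsilon_n\le\sqrt{\frac{2N_y(2C_M/r)^k\log2}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}}=A\,r^{-k/2}+B/2 .
\]
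This proves the theorem. \qed

\subsection*{B. Proof of theorem \ref{thm:multi}.}
Only \eqref{eq:close} has to be replaced. We use the perturbation estimate of \cite{neyshabur}, which we rederive. Put $\eta_i=\nm{\bs{H}_i}/\nm{\W_i}$ and $\eta=\sum_i\eta_i$. Since $\psi_{ab}$ is $1$-Lipschitz and vanishes at the origin, $o<\nm{F_1(\x_1)}\le\Lambda D$. So $\gamma<D$, and $0<r\le\gamma-eD\eta$ forces $\eta<1$.

Now change the weights one layer at a time. Changing layer $i$ moves the logits at any $\x\in\X$ by at most
\[
D\nm{\bs{H}_i}\prod_{l\ne i}(1+\eta_l)\nm{\W_l}\le D\Lambda\eta_ie^{\eta}\le eD\Lambda\eta_i .
\]
For $\nm{\x-\x_j}\le r$ it follows that $\nm{F_2(\x)-F_1(\x_j)}\le eD\Lambda\eta+\Lambda r\le o$. The rest of Appendix A applies unchanged. \qed

\subsection*{C. Proof of theorem \ref{thm:counter}.}
Let $\X=\{(1,t):0\le t\le1\}$, with $t$ uniform and the label always equal to $1$. For $\rho\le1$ this segment is covered by $\lceil1/(2\rho)\rceil\le1/\rho$ balls, so $k=C_M=1$. Given the sample, put $d(t)=\min_j|t-t_j|$. In both examples $g_2$ will predict class $2$ exactly when $d(t)>1/(4m)$. Its training error is then $0$, while its true error is at least $1-m\cdot2/(4m)=1/2$.

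The hidden layers are $\z\mapsto(\W_i\z)_+$ and the last layer is $\z\mapsto\W_4\z$. The widths will depend only on $m$.

\paragraph{The first two layers.}
The function $d$ is piecewise linear, with slopes $\pm1$ and at most $2m-1$ kinks. Hence
\[
d(t)=c_0+\sum_{p=1}^{2m}c_p(t-\tau_p)_+\qquad\text{with all } |c_p|\le2,\ \tau_p\in[0,1].
\]
Put $\alpha=1/(8m)$, and let $\W_1$ have the row $(1,0)$ followed by the rows $\alpha(-\tau_p,1)$. The vector $\bs{w}=(\alpha^2c_0,\alpha c_1,\dots,\alpha c_{2m})$ has norm at most $1/2$. Its inner product with the output of the first layer is $\alpha^2d(t)$.

Let the first row of $\W_2$ be $\bs{\delta}_1^T$. For (a), append the block $\bs{u}\bs{w}^T$, where $\bs{u}$ is a nonnegative unit vector chosen below. For (b), append the rows $\frac{\alpha^2}{4m}\bs{\delta}_1^T$ and $\bs{w}^T$. The second layer then outputs
\[
\text{(a)}\quad\big(1,\ \alpha^2d(t)\bs{u}\big),\qquad\qquad\text{(b)}\quad\big(1,\ \alpha^2/(4m),\ \alpha^2d(t)\big).
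\]
In each of $\W_1$ and $\W_2$, the first row has norm $1$ and the remaining block has norm at most $1$. So $1\le\nm{\W_1}\nm{\W_2}\le4$.

\paragraph{Example (a).}
Let $q\ge4$ be a power of $2$. Sylvester's $q\times q$ Hadamard matrix has entries $\pm1$, orthogonal rows, and a first row and column of ones. Delete that row and column to obtain $\bs{S}$. Then $\nm{\bs{S}}\le\sqrt q$, and each row of $\bs{S}$ has $q/2-1$ positive and $q/2$ negative entries. With $\bs{u}=(1,\dots,1)/\sqrt{q-1}$ we have $\bs{S}\bs{u}=-\bs{u}$. Define
\[
\bs{G}=q^{-1/2}\bs{S}(\bs{I}-\bs{u}\bs{u}^T)=q^{-1/2}(\bs{S}+\bs{u}\bs{u}^T).
\]
Then $\nm{\bs{G}}\le1$ and $\bs{G}\bs{u}=0$. The entries of $\bs{G}$ are $q^{-1/2}(\pm1+\frac1{q-1})$, so thresholding at $\theta=q^{-1/2}$ keeps exactly the positive ones. The thresholded matrix maps $\bs{u}$ to $\lambda\bs{u}$, where $\lambda\ge(q/2-1)/\sqrt q$. Choose $q$ so large that $\beta=4m/(\lambda\alpha^2)\le1$.

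Let $\W_3=\operatorname{diag}(1,\bs{G})$, thresholded at $\theta$, and let $\W_4$ map $(a,\z)$ to $(a,\beta\bs{u}^T\z)$. Both $\W_3$ and $\W_4$ have norm $1$, and
\[
F_1=(1,0),\qquad F_2=(1,\ 4m\,d(t)).
\]
The two versions of the third layer agree where $d=0$, so $C_1=0$. All scores equal $\sqrt2\tanh(1/2)>1/2$. With $o=1/2$ we obtain $\Gamma(C_1)=\gamma\in[1/8,1/2]$.

\paragraph{Example (b).}
Take
\[
\W_3=\operatorname{diag}(1/2,1,1),\qquad \W_4=\begin{pmatrix}1&1&0\\-1&0&1\end{pmatrix},\qquad\nm{\W_4}=\sqrt3 .
\]
Thresholding at $\theta=1/2$ gives $\U=\operatorname{diag}(0,1,1)$. Thus $\kappa=1$, the layer error is $1/2$ on all of $\X$, and $F_2=\alpha^2\big(1/(4m),\,d(t)\big)$. At the training inputs $F_1=\big(1/2+\alpha^2/(4m),\,-1/2\big)$, so the scores computed without $\sigma$ exceed $o=\sqrt2$. Therefore
\[
\Gamma(C_1)=\frac{\sqrt2-\sqrt3/2}{\sqrt3\,\nm{\W_1}\nm{\W_2}}\in[1/13,1/2],
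\]
as required. \qed

\end{document}
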